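# Agreement Without a Common Prior: Sublinear Protocols and Matching Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

In $\langle M,N,\varepsilon,\delta\rangle$-agreement, $N$ Bayesian agents with different priors must bring their expectations of $M$ objectives within $\varepsilon$ of one another, with probability at least $1-\delta$. For tasks with $D$ states, Nayebi (2025) gave a bound of $O(MN^2D+M^3N^7/(\varepsilon\delta)^2)$ messages. We show that any agreement reachable by deterministic conversations of unlimited length can be reached, up to additional errors $\varepsilon$ and $\delta$, with
$$M\log_2D+5N\,D^{\,1-\varepsilon\delta/(9N^3)}$$
bits. When full disclosure produces agreement, $M\log_2D+N$ bits suffice. We also prove that two agents can need $\Omega(D^{1-O(\delta)}/\log D)$ messages, even if messages are randomized and arbitrarily long, and that $M$ tasks can need $\Omega(M\log D)$ bits. For fixed $N$ and fixed small $\varepsilon$, the worst-case cost over instances that admit exact agreement is therefore $\Theta(M\log D)+D^{1-\Theta(\delta)}$.

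| | Hypothesis | Upper bound | Lower bound involving $D$ |
|---|---|---|---|
| Aaronson (2005) | common prior, $N=2$, $M=1$ | $O(1/(\delta\varepsilon^2))$ bits | none possible |
| Nayebi (2025) | none stated (see §3) | $O(MN^2D+M^3N^7/(\varepsilon\delta)^2)$ messages | restricted protocols only |
| **This paper** | agreement is attainable | $M\log_2D+5ND^{1-\varepsilon\delta/(9N^3)}$ bits | $\Omega(M\log D+D^{1-O(\delta)}/\log D)$ |
| **This paper** | pooling suffices | $M\log_2D+N$ bits | $\Omega(M\log D)$ |

*Table 1: The cost of agreement. Our lower bounds hold for all broadcast protocols, including randomized ones.*

## 1 Introduction

People and AI systems that work together will rarely start from the same beliefs. Nayebi (2025) proposed measuring the difficulty of aligning them by the communication they need to agree on the expected values of several objectives. The main upper bound of that paper, its Theorem 1, grows with the product of the number of tasks $M$ and the number of states $D$. Since $D$ is usually exponential in the description length of a state, it matters whether this dependence is real.

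We improve the bound in three ways:

- The dependence on $D$ becomes sublinear.
- The number of tasks multiplies only $\log D$.
- The term $M^3N^7/(\varepsilon\delta)^2$ disappears.

Our only hypothesis is that some conversation can reach agreement, which is not automatic when priors differ.

We also show that a polynomial dependence on $D$ must remain. This may be surprising, because an agent can state everything it knows in $\log_2D$ bits. But agents with different priors can draw different conclusions from the same complete evidence. Agreement may then require revealing some facts and withholding others, and doing so can take nearly $D$ turns.

The lower bounds are stated in §4, the protocol is given in §5, and consequences are discussed in §6.

## 2 Related Work

Table 1 summarizes the closest results. With a common prior, Aumann (1976) showed that commonly known posteriors coincide, Geanakoplos and Polemarchakis (1982) showed that announcing posteriors leads to agreement, and Aaronson (2005) gave a bound independent of $D$. Collina et al. (2025) replaced Bayesian rationality by calibration conditions. Nayebi (2025) allowed different priors, building on Hellman and Samet (2012). That paper's lower bound in terms of $D$ covers only protocols that have bounded Bayes factors and pass through a common prior. Bedaywi et al. (2026) showed that one particular dynamic, announcing best actions, can need linearly many rounds to reach lasting agreement. We know of no earlier lower bound for agreement that is polynomial in $D$ and holds for arbitrary broadcast protocols.

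Several ideas below come from other areas. Kushilevitz (1992) showed that perfect privacy can force exponentially long communication. Our hard instance produces a similar effect from an agreement requirement with constant error. Paes Leme et al. (2023) study the value of additional rounds under participation constraints. Our protocol adapts the digit-deletion argument of Valiant (1977), which goes back to Erdős, Graham, and Szemerédi (1975). Our lower bound uses graphs that resist depth reduction, in the tradition of Schnitger (1983). Their analysis is close in spirit to the multiscale acyclic graphs of Charikar, Makarychev, and Makarychev (2007) and Guruswami, Manokaran, and Raghavendra (2008). We prove the graph lemma we need for completeness and claim no novelty for it.

## 3 $\langle M,N,\varepsilon,\delta\rangle$-Agreement Framework

**Setup.** There are $N\ge2$ agents and $M$ tasks. Task $j$ has a state space $S_j$ with $|S_j|\le D$ and an objective $f_j:S_j\to[0,1]$. Agent $i$ has a full-support prior $\mathbb P^i_j$ and a partition $\Pi^i_j$ of $S_j$, and observes the cell containing the true state. Its prior across tasks is the product $\mathbb P^i=\prod_j\mathbb P^i_j$. Objectives, priors, and partitions are public.

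**Information flow.** Agents broadcast messages. The transcript so far determines who speaks next, or whether to stop. In a *deterministic* protocol, each message is a function of the transcript and the speaker's cells. In a *randomized* protocol, these determine a distribution on a countable message set.

When counting bits, we require messages to come from a prefix-free code determined by the transcript. All costs are worst-case. A $B$-bit protocol is also a protocol with at most $B$ one-bit messages, so our upper bounds apply to message counts too.

**Agreement criterion.** Agent $i$'s final *opinion* on task $j$ is
$$E^i_j=\mathbb E_{\mathbb P^i}[f_j\mid\text{agent $i$'s cells, transcript}].$$
The agents $\langle\varepsilon,\delta\rangle$-*agree* on task $j$ if
$$\mathbb P^l\Big[\max_{i,k}|E^i_j-E^k_j|>\varepsilon\Big]\le\delta\qquad\text{for every agent }l.\tag{1}$$
They $\langle M,N,\varepsilon,\delta\rangle$-agree if this holds for every task. *Exact* agreement means $\varepsilon=\delta=0$. Nayebi's criterion treats one pair at a time and leaves the measure unspecified. We require all pairs to agree simultaneously, under every prior.

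**Why a hypothesis is needed.** Take two states that no agent can distinguish, and let $f$ indicate one of them. If two agents give that state probabilities $1/4$ and $3/4$, their opinions stay $1/2$ apart whatever is said. So Theorem 1 of Nayebi (2025) cannot hold for every instance. The step that fails here is its Lemma 1, since disagreement need not refine any partition.

Call the tolerances $\langle\varepsilon_j,\delta_j\rangle$ *attainable* for task $j$ if some deterministic protocol for that task, of any length, achieves them. The conversations in Nayebi's theorem are of this kind, so attainability is necessary for a conclusion of that form.

Say that *pooling suffices* for task $j$ if all priors give $f_j$ the same conditional mean on every nonempty intersection of the agents' initial cells. This holds whenever their joint information identifies the state. It also holds whenever the first stage of Nayebi's algorithm ends with a full-support common prior. Indeed, each intersection lies inside a current cell of every agent, and on that cell the agent's posterior equals the common prior's.

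**Notation.** We write $[n]=\{1,\dots,n\}$, and drop the subscript $j$ when considering one task.

## 4 Lower Bounds

Our first bound concerns the number of turns. It is unaffected by how much can be said in one turn.

**Proposition 1 (State-Space Lower Bound).** *There are absolute constants $c,C>0$ with the following property. For all $N,D\ge2$, $0<\varepsilon\le1/50$, and $0<\delta<1$, there is a task with at most $D$ states such that:*

1. *exact agreement is attainable;*
2. *any two priors are within $L^1$ distance $16\varepsilon$;*
3. *every randomized protocol that reaches $\langle\varepsilon,\delta\rangle$-agreement with at most $T$ messages satisfies*
$$T+1\ge c\,D^{1-C\delta}/\log D.$$

The instance is built on a directed acyclic graph. Each agent holds either an item of the graph or a decoy. They can agree by going through the items in topological order until someone claims one. The claimant must remain unsure whether the other agent holds the next item or a decoy. We show that every successful protocol has to respect most of the graph's ordering constraints, and we choose a graph for which this takes many steps. In this instance all priors give the agents' observations the same joint distribution, so the choice of measure in (1) is immaterial.

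The second bound gives the cost of each additional task.

**Proposition 2 (Task Lower Bound).** *For all $N\ge2$, $M\ge1$, $D\ge4$, and $\varepsilon,\delta\le1/4$, there is an instance in which pooling suffices for every task, but every randomized protocol for $\langle M,N,\varepsilon,\delta\rangle$-agreement uses at least $M(0.7\log_2\lfloor\sqrt D\rfloor-1)$ bits.*

Both proofs are in Appendix B.

## 5 Convergence of $\langle M,N,\varepsilon,\delta\rangle$-Agreement

We now give protocols that meet these barriers.

**Theorem 1.** *Suppose that $\langle\varepsilon_j,\delta_j\rangle$ is attainable for each task $j$. Then there are deterministic protocols with the following guarantees.*

*(a) The agents $\langle\varepsilon_j,\delta_j\rangle$-agree on every task $j$ after at most $M\log_2D+N(D-1)$ bits.*

*(b) For any $\varepsilon,\delta\in(0,1]$, they $\langle\varepsilon_j+\varepsilon,\delta_j+\delta\rangle$-agree on every task $j$ after at most*
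$$M\log_2D+5N\,D^{\,1-\varepsilon\delta/(9N^3)}\quad\text{bits.}$$

*(c) If pooling suffices for every task, they agree exactly after at most $M\log_2D+N$ bits.*

To keep the added failure probability below $\delta$ for all tasks jointly, apply (b) with $\delta/M$. Parts (a) and (c) add no error. On a strongly connected network, a broadcast bit can be relayed with $N-1$ transmissions, so even (a) costs only $O(MN\log D+N^2D)$ there.

Parts (a) and (c) follow from a short coding argument in §5.1. Most of the work is in (b), where we must shorten a conversation while revealing almost nothing extra. We first treat one task. A *round* consists of one message from each agent in order, possibly blank.

**The reference tree.** Fix a protocol attaining the given tolerances. Replace each message by successive binary answers from its speaker, and omit answers already determined by the transcript. This gives a binary tree with the same final opinions.

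Each node has a set of consistent states. Each internal node has an *owner*, whose answer splits that set into two nonempty parts. Hence there are at most $D-1$ internal nodes. Extend each answer function arbitrarily to all cells of its owner.

Call a node *large* if it has more than $\sqrt D$ states, and *small* otherwise. A *link* is a large node with exactly one large child. A *chain* is a maximal downward path of links $w_0,\dots,w_{\ell-1}$. We write $w_\ell$ for the large child of its last link.

On a chain, agent $i$'s *exit time* $\tau_i$ is the least $t<\ell$ such that $i$ owns $w_t$ and its answer there selects the small child. Set $\tau_i=\infty$ if there is no such $t$. Each agent can compute its own exit time, and the finite exit times are distinct. From $w_0$, the reference protocol reaches the small child of $w_{\min_i\tau_i}$, or reaches $w_\ell$ if all exit times are infinite.

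We will test many exit times at once. Put
$$K=\left\lceil\frac{2N^3}{\varepsilon\delta}\right\rceil,\qquad b=\lfloor D^{1/(4K)}\rfloor .$$
If $b=1$, the reference tree already takes fewer than $D\le2D^{1-1/(4K)}$ rounds, and we use it unchanged. So assume $b\ge2$. For $a\in\{0,\dots,K-1\}$, let $\phi_a$ delete digit $a$ in base $b$:
$$\phi_a(qb^{a+1}+db^a+p)=qb^a+p\qquad(0\le d<b,\ 0\le p<b^a).$$
If $t<t'$, then $\phi_a(t)<\phi_a(t')$ unless $a$ is the most significant position in which $t$ and $t'$ differ.

> **Algorithm 1: Shortened conversation with parameter $a$**
>
> Start at the root. Until a leaf is reached, repeat the following.
>
> 1. If the current node is not a link, spend one round on its owner's answer and move to the selected child.
> 2. Otherwise the current node begins a chain $w_0,\dots,w_{\ell-1}$.
>    - **Scan.** Hold one round for each $\sigma=0,1,\dots,\max_{t<\ell}\phi_a(t)$. Agent $i$ passes unless $\tau_i<\infty$ and $\phi_a(\tau_i)=\sigma$. The first agent that does not pass announces $t=\tau_i$. The scan then ends, and the rest of that round is blank.
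>    - If everyone passed throughout, move to $w_\ell$.
>    - **Check.** If $t$ was announced, hold one round in which each agent $k$ says whether $\tau_k<t$. If anyone says yes, *abort* the protocol. Otherwise move to the small child of $w_t$.

**Lemma 1 (Round Count).** *Algorithm 1 uses at most $5D^{1-1/(4K)}$ rounds.*

*Proof.* The large nodes with no large child have disjoint state sets, so their number $L$ is less than $\sqrt D$. If the root is large, exactly $L-1$ nodes have two large children. Every chain starts at the root or immediately below such a node. A downward path therefore meets at most $L$ chains and at most $L$ large nodes that are not links.

Scanning a chain of length $\ell$ takes at most $\ell/b+b^a\le\ell/b+D^{1/4}$ rounds, and the chain lengths sum to less than $D$. There is at most one check, since a check ends in an abort or at a small node. From a small node, at most $\sqrt D-1$ rounds remain. The total is at most
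$$D/b+D^{3/4}+2\sqrt D\le5D^{1-1/(4K)},$$
because $b\ge\frac12D^{1/(4K)}$. ∎

Next we determine what the agents learn. Let $Z_a$ be the set of states on which Algorithm 1 aborts. Let $\Lambda(s)$ be the state set of the reference leaf containing $s$.

**Lemma 2 (Information Revealed).** *If $s\notin Z_a$, the states that produce the same transcript as $s$ are exactly $\Lambda(s)\setminus Z_a$. Moreover, each state lies in $Z_a$ for at most $N-1$ values of $a$.*

*Proof.* A scan ends without an announcement exactly when all exit times are infinite. A check succeeds exactly when the announced time is the smallest. So, unless it aborts, the algorithm follows the reference path.

On a run that does not abort, that path determines every message. If the path traverses a whole chain, everyone passes. If it leaves at $w_t$, everyone passes until the owner of $w_t$ announces $t$ in scan round $\phi_a(t)$, and everyone then answers no. Conversely, the transcript shows whether an abort occurred and, if none did, which leaf was reached. This proves the first claim.

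Now fix $s$. Its reference path leaves at most one chain through a small child. An abort can occur only on that chain, which does not depend on $a$. Let $t^*$ be the smallest exit time there. An abort requires another agent $k$ with $t^*<\tau_k<\infty$ and $\phi_a(\tau_k)\le\phi_a(t^*)$. Then $a$ is the most significant position in which $t^*$ and $\tau_k$ differ. Each of the other $N-1$ agents accounts for at most one such $a$. ∎

Thus, on a run that does not abort, an agent's final set of possible states can only shrink. This is the purpose of the check. With unrelated priors, even one added state could dominate an agent's opinion.

**Lemma 3 (Choice of Digit).** *There is a value of $a$ such that, under every prior, with probability at least $1-\delta$, all opinions after Algorithm 1 are within $\varepsilon/2$ of the corresponding reference opinions.*

*Proof.* Let $Q^k(s)=\Pi^k(s)\cap\Lambda(s)$ be agent $k$'s final cell in the reference protocol. Call $a$ *bad for $s$* if $s\in Z_a$, or if $\mathbb P^k[Z_a\mid Q^k(s)]>\varepsilon/2$ for some $k$.

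If $a$ is not bad for $s$, then by Lemma 2 agent $k$'s new final cell is $Q^k(s)\setminus Z_a$. Removing conditional mass at most $\varepsilon/2$ changes the conditional mean of a $[0,1]$-valued function by at most $\varepsilon/2$.

Lemma 2 also gives $\sum_a\mathbb P^k[Z_a\mid Q^k(s)]\le N-1$ for all $k$ and $s$. So the number of bad values for any one state is at most
$$(N-1)+N\cdot\frac{2(N-1)}{\varepsilon}\le\frac{2N^2}{\varepsilon}.$$
Consequently
$$\frac1K\sum_{a=0}^{K-1}\sum_{l=1}^N\mathbb P^l[\,a\text{ is bad for }s\,]\le\frac{2N^3}{\varepsilon K}\le\delta .$$
Choose $a$ for which the inner sum is at most $\delta$. ∎

### 5.1 Discretized, Multi-Task Extension

It remains to combine the tasks and count bits. Shannon coding lets all tasks share the cost of the turns.

**Lemma 4 (Joint Encoding).** *Suppose each task has a deterministic protocol with at most $R$ rounds. Then one deterministic protocol produces exactly the same opinions on all tasks with at most $M\log_2D+NR$ bits.*

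*Proof.* Run the protocols side by side, with each agent sending the tuple of its $M$ messages in its turn. This takes at most $NR$ turns. The set of states consistent with the transcript is the product of the consistent sets for the separate tasks. Since priors are products, all opinions are unchanged.

Let $U\subseteq\prod_jS_j$ be the consistent set before a turn. The possible tuples $m$ partition $U$ into nonempty, publicly known sets $U_m$. By Kraft's inequality, there is a prefix-free code in which $m$ has length $\lceil\log_2(|U|/|U_m|)\rceil$. Along any run, the logarithms telescope to at most $\log_2\prod_j|S_j|\le M\log_2D$. Rounding adds at most one bit per turn. ∎

*Proof of Theorem 1.* For (a), apply Lemma 4 to the reference trees, with $R=D-1$. For (b), apply it to the shortened protocols of Lemmas 1 and 3, keeping the reference trees if $b=1$, and use $4K\le9N^3/(\varepsilon\delta)$. For (c), apply it to the one-round protocols in which every agent announces its cell. ∎

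Now pad the instance of Proposition 1 with trivial tasks, and take the harder of it and the instance of Proposition 2. Together with Theorem 1(b), this gives the following.

**Corollary 1.** *Fix $N\ge2$ and $0<\varepsilon\le1/50$. For $0<\delta\le1/4$ and sufficiently large $D$, consider the instances in which exact agreement is attainable. The worst-case bit cost of $\langle M,N,\varepsilon,\delta\rangle$-agreement on these instances is*
$$\Omega\big(M\log D+D^{1-C\delta}/\log D\big)\quad\text{and}\quad O\big(M\log D+D^{1-c'\delta}\big),$$
*where $C$ is an absolute constant and $c'=\varepsilon/(9N^3)$.*

## 6 Discussion

The results have three consequences for the agreement model of alignment.

1. **Additional objectives are cheap.** At a given per-task tolerance, each costs at most $\log_2D$ further bits. The polynomial cost in $D$ is paid once.
2. **Hard cases come from disagreement that survives full disclosure.** If complete evidence reconciles the agents, logarithmic communication suffices however far apart their priors are. Otherwise, priors at distance $16\varepsilon$ can force nearly $D$ turns when $\delta$ is small.
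3. **Longer messages cannot replace interaction.** Proposition 1 allows messages of any length.

**Limitations and future work.**

1. Our exponents match in their dependence on $\delta$, up to a large constant factor. Their dependence on $\varepsilon$ and $N$ remains open.
2. The lower bounds cover randomized protocols, but Theorem 1 starts from a deterministic one. It does not address agreement that is attainable only by randomizing.
3. All messages are public. Private channels among three or more agents may change the answer.
4. We bound communication only. Algorithm 1 takes a reference tree as input, and finding one may be computationally hard.

## Appendix A: Graph Preliminaries

We use two published results.

- **Hilbert's inequality** (see Montgomery and Vaughan 1974). For complex numbers $z_1,\dots,z_n$,
$$\Big|\sum_{s\ne t}\frac{z_t\bar z_s}{t-s}\Big|\le\pi\sum_s|z_s|^2 .$$
- **Superconcentrators** (Valiant 1976; Pippenger 1977). For every $k$ there is an acyclic digraph with $O(k)$ edges, $k$ inputs of in-degree zero, and $k$ outputs of out-degree zero, such that for every $j\le k$, any $j$ inputs are joined to any $j$ outputs by $j$ vertex-disjoint paths.

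We may assume that a superconcentrator has out-degree at most two. To arrange this, replace each larger set of outgoing edges by a binary tree. This at most doubles the number of edges and preserves vertex-disjoint paths.

A labeling $h$ of the vertices *violates* an edge $x\to x'$ if $h(x)\ge h(x')$.

**Lemma 5.** *For every $n=2^m\ge2$ there is an acyclic digraph $G=(V,\mathcal E)$ with out-degree at most two and $O(n\log n)$ edges such that every labeling $h:V\to[r]$ violates at least $\frac n4(\ln(n/r)-3)$ edges.*

*Proof.* **Step 1: weighted pairs.** For $h:[n]\to[r]$, give each pair $s<t$ weight $1/(t-s)$. Let $I(h)$ be the total weight of the pairs with $h(s)\ge h(t)$. We claim that
$$I(h)\ge\tfrac n2\big(\ln(n/r)-3\big).\tag{2}$$
On $(0,\pi)$, define
$$F(\theta)=\sum_{j=1}^{r-1}\sin j\theta+\tfrac12\sin r\theta=\tfrac12(1-\cos r\theta)\cot\tfrac\theta2\ \ge0 .$$
Then $\int_0^\pi F\le\sum_{j\le r,\ j\text{ odd}}2/j\le2+\ln r$. By orthogonality, $\operatorname{sgn}(k)=\frac2\pi\int_0^\pi F(\theta)\sin k\theta\,d\theta$ for integers $|k|<r$. Hilbert's inequality with $z_s=e^{\mathrm ih(s)\theta}$ gives
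$$\sum_{s<t}\frac{\sin((h(t)-h(s))\theta)}{t-s}\le\frac{\pi n}2 .$$
Integrating against $\frac2\pi F$ yields
$$\sum_{s<t}\frac{\operatorname{sgn}(h(t)-h(s))}{t-s}\le n(2+\ln r).$$
The total weight of all pairs is $\sum_{d=1}^n(n-d)/d\ge n\ln n-n$. So the left side is at least $n\ln n-n-2I(h)$, which proves (2).

**Step 2: a sparse graph.** Start with the vertices $[n]$. For each $0\le k<m$, divide $[n]$ into consecutive blocks of size $2^k$. Give each block a new *hub* vertex, with an edge from every element of the block and an edge to every element of the next two blocks, where these exist. The resulting graph $G_0$ is acyclic and has at most $3nm$ edges.

Assign each pair with $2^k\le t-s<2^{k+1}$ to the two-edge path from $s$ to $t$ through the level-$k$ hub of $s$'s block. If $h(s)\ge h(t)$, one of these two edges is violated. A level-$k$ edge is assigned at most $2^k$ pairs, each of weight at most $2^{-k}$. By (2), every labeling of $G_0$ by $[r]$ therefore violates at least $\frac n2(\ln(n/r)-3)$ edges.

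**Step 3: out-degree two.** Replace each vertex $w$ of $G_0$ by a superconcentrator with $\deg(w)$ inputs and $\deg(w)$ outputs, where $\deg$ is total degree. Replace each edge $w\to w'$ by a *connector* from an output of $w$'s copy to an input of $w'$'s copy, using each input and output at most once. Call the result $G$. It is acyclic, has out-degree at most two, and has $O(nm)$ edges.

Let $h$ label $G$, and suppose it violates $j_w$ edges inside $w$'s copy. We claim there is a threshold $\theta_w\in[r]$ such that at most $j_w$ inputs have labels above it and at most $j_w$ outputs have labels below it. This is trivial if $j_w\ge\deg(w)$. Otherwise let $\theta_w$ be the $(j_w+1)$-th largest input label. If $j_w+1$ outputs had smaller labels, there would be $j_w+1$ disjoint paths from inputs with labels at least $\theta_w$ to these outputs. Each path would contain a violated edge, a contradiction.

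Suppose the labeling $\theta$ of $G_0$ violates $w\to w'$. Then the corresponding connector is violated by $h$, or starts below $\theta_w$, or ends above $\theta_{w'}$. So $\theta$ violates at most twice as many edges as $h$ does, and Step 2 completes the proof. ∎

## Appendix B: Proofs of Lower Bounds

Both constructions have two agents, Alice and Bob. Any further agents receive Bob's partition and prior. They then share his opinion, and their messages can be attributed to him.

We call an agent's observation its *type*. Given types $(x,y)$, the probability of a transcript prefix of length $t$ factors as $u_t(x)v_t(y)$. Here $u_t(x)$ is the product of the probabilities of Alice's messages in the prefix, and $v_t(y)$ is the corresponding product for Bob. Message distributions that the protocol leaves undefined are fixed arbitrarily. We write $\Pr_{x,y}$ for probability over the transcript given these types.

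### B.1 Proof of Proposition 1

By adjusting $c$ and $C$, we may assume that $D$ is large and $\delta\le1/400$, since otherwise a trivial task works.

**The instance.** Take $G=(V,\mathcal E)$ from Lemma 5, with isolated vertices removed. Give each edge a sign $g\in\{+1,-1\}$ so that edges with the same tail have different signs. Alice's types are the vertices and a decoy $\top$. Bob's types are the edges and two decoys $\bot_+,\bot_-$. Put
$$\omega=100\delta\le\frac14,\qquad p=\frac{1-2\omega}{4|\mathcal E|}\ge\frac1{8|\mathcal E|}.$$
Both priors give pairs of types the following probabilities. The first four rows occur once for each edge $e:x\to x'$, whose sign is $g$.

| Types | Probability | $A$ | $B$ |
|---|---|---|---|
| $(x,e)$ | $p$ | $3g$ | $2g$ |
| $(x,\bot_g)$ | $p$ | $g$ | $2g$ |
| $(x',e)$ | $p$ | $0$ | $-g$ |
| $(\top,e)$ | $p$ | $0$ | $g$ |
| $(\top,\bot_+)$ | $\omega$ | $1$ | $2$ |
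| $(\top,\bot_-)$ | $\omega$ | $3$ | $2$ |

A state is a listed pair together with a bit $z$ that nobody observes. The objective is $f=z$. Given the pair, Alice assigns $z=1$ probability $\frac12+8\varepsilon A$, and Bob assigns it probability $\frac12+8\varepsilon B$. Both priors have full support. Since $|A-B|=1$ in every row, their $L^1$ distance is $16\varepsilon$.

There are $8|\mathcal E|+4$ states. We can therefore choose a power of two $n\le D$ with $n=\Omega(D/\log D)$ for which there are at most $D$ states.

Let $\alpha$ be the conditional mean of $A$ given Alice's type and the transcript. Let $\beta$ be the conditional mean of $B$ given Bob's type and the transcript. The opinions are $\frac12+8\varepsilon\alpha$ and $\frac12+8\varepsilon\beta$, so they are within $\varepsilon$ exactly when $|\alpha-\beta|\le1/8$.

**Exact agreement is attainable.** List the vertices and edges so that each edge comes after its tail and before its head. Go through the list, asking Alice about each vertex and Bob about each edge, until someone claims the item as their type.

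- If Alice claims $x$, Bob holds an outgoing edge of $x$ or a decoy. He announces its sign $g$. The remaining pairs are $(x,e)$ and $(x,\bot_g)$, so $\alpha=\beta=2g$.
- If Bob claims $e:x\to x'$, the remaining pairs are $(x',e)$ and $(\top,e)$, so $\alpha=\beta=0$.
- If nobody claims anything, the last two rows remain, so $\alpha=\beta=2$.

**What agreement forces at the end.** Consider any protocol that reaches $\langle\varepsilon,\delta\rangle$-agreement, padded to exactly $T$ messages.

When Bob holds $\bot_+$, we always have $\beta=2$. When he holds $\bot_-$, we have $\beta+2\ge0$. When Alice holds $\top$, we have $\alpha\ge0$. The table gives
$$\mathbb E\big[(\beta+2)\mathbf 1\{\text{Bob holds }\bot_-\}\big]=\mathbb E\big[\alpha\,\mathbf 1\{\text{Alice holds }\top\}\big]=4\omega .$$
Call an outcome *exceptional* if any of the following occurs:

- $|\alpha-\beta|>1/8$;
- Bob holds $\bot_-$ and $\beta+2>1/8$;
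- Alice holds $\top$ and $\alpha>1/8$.

By Markov's inequality, exceptional outcomes have probability at most $\delta+64\omega\le65\omega$.

Fix an edge $e:x\to x'$ with sign $g$. At a non-exceptional outcome with types $(x,\bot_g)$, we have $g\alpha\ge7/4$. All pairs in which Alice holds $x$ have probability $p$. Among them, $gA$ equals $3$ at $(x,e)$, equals $1$ at $(x,\bot_g)$, and is at most $0$ elsewhere. Hence $\frac54v_T(e)\ge\frac34v_T(\bot_g)$, that is,
$$v_T(e)\ge\tfrac35\,v_T(\bot_g).\tag{3}$$
At a non-exceptional outcome with types $(\top,e)$, we have $g\beta\le1/4$. When Bob holds $e$, the values of $gB$ at Alice's types $x,x',\top$ are $2,-1,1$. Hence
$$u_T(x')\ge\tfrac35\,u_T(\top).\tag{4}$$
Let $\eta_e=\Pr_{x,\bot_g}[(3)\text{ fails}]$ and $\eta'_e=\Pr_{\top,e}[(4)\text{ fails}]$. The pairs of types involved are all distinct, so
$$\sum_e(\eta_e+\eta'_e)\le65\,\omega/p.\tag{5}$$

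Call the run on types $(\top,\bot_+)$ the *decoy run*, and write $\Pr_*$ for its law. It ends in disagreement with probability at most $\delta/\omega=0.01$. Otherwise $\alpha\ge7/4$, which implies
$$\tfrac54\,\omega\,v_T(\bot_-)\ \ge\ \tfrac34\,\omega\,v_T(\bot_+)+\tfrac74\,p\sum_ev_T(e).\tag{6}$$

**What it forces at earlier times.** For any types $x,y,y'$,
$$\Pr_{x,y}\big[\exists t:\ v_t(y')<\tfrac12v_t(y)\big]\le6\Pr_{x,y}\big[v_T(y')<\tfrac35v_T(y)\big].\tag{7}$$
To see this, note that $v_t(y')/v_t(y)$ is a nonnegative supermartingale under $\Pr_{x,y}$. Alice's messages leave it unchanged, and each of Bob's messages multiplies it by a factor with conditional mean at most one. Once it is below $1/2$, Markov's inequality shows that it finishes below $3/5$ with conditional probability at least $1/6$. This proves (7). The same inequality holds with the agents exchanged.

**Extracting a labeling.** On the decoy run, define the following times, setting each to $T+1$ if its condition never holds:
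$$\begin{aligned}
h(x)&=\min\{t:u_t(x)<\tfrac12u_t(\top)\}&&(x\in V),\\
h(e)&=\min\{t:v_t(e)<\tfrac14v_t(\bot_+)\}&&(e\in\mathcal E),\\
h(\bot_g)&=\min\{t:v_t(\bot_g)<\tfrac12v_t(\bot_+)\}&&(g=\pm1).
\end{aligned}$$
Call an edge $e:x\to x'$ with sign $g$ *early* if $h(e)<\min\{h(x),h(\bot_g)\}$. Call it *late* if $h(x')<h(e)$.

Suppose $e$ is early, and stop the transcript at $t=h(e)$. This prefix satisfies
$$v_t(e)<\tfrac12v_t(\bot_g)\qquad\text{and}\qquad u_t(\top)v_t(\bot_+)\le4\,u_t(x)v_t(\bot_g).$$
No such stopped prefix extends another. Summing over them and applying (7) under $\Pr_{x,\bot_g}$ gives $\Pr_*[e\text{ is early}]\le24\eta_e$.

Suppose $e$ is late, and stop at $t=h(x')$. This prefix satisfies
$$u_t(x')<\tfrac12u_t(\top)\qquad\text{and}\qquad u_t(\top)v_t(\bot_+)\le4\,u_t(\top)v_t(e).$$
The same argument under $\Pr_{\top,e}$ gives $\Pr_*[e\text{ is late}]\le24\eta'_e$.

Now consider four properties of the decoy run.

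1. At most $3120\,\omega/p$ edges are early or late. By (5) and Markov's inequality, this fails with probability at most $0.5$.
2. Inequality (6) holds. This fails with probability at most $0.01$.
3. $h(\bot_-)=T+1$. Since (6) implies $v_T(\bot_-)\ge\frac35v_T(\bot_+)$, this fails with probability at most $0.06$, by (7).
4. $v_T(\bot_-)\le10\,v_T(\bot_+)$. The ratio has mean at most one, so this fails with probability at most $0.1$.

These probabilities sum to less than one. Fix a transcript of positive probability with all four properties.

Every edge with $h(e)=T+1$ has $v_T(e)\ge\frac14v_T(\bot_+)$. By properties 2 and 4, there are at most $29\,\omega/p$ such edges.

Take any other edge $e:x\to x'$ that is neither early nor late. We have $h(e)\le T<h(\bot_g)$, by property 3 and because $h(\bot_+)=T+1$ always. It follows that $h(x)\le h(e)\le h(x')$. The first inequality is strict, because message $h(x)$ is Alice's and message $h(e)$ is Bob's. So this edge is not violated.

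Thus the labeling $h:V\to[T+1]$ violates at most $3149\,\omega/p=O(\delta|\mathcal E|)=O(\delta n\ln n)$ edges. Lemma 5 now gives, for an absolute constant $C$,
$$\ln\frac n{T+1}-3\le C\delta\ln n .$$
Therefore $T+1\ge e^{-3}n^{1-C\delta}\ge e^{-3}nD^{-C\delta}=\Omega(D^{1-C\delta}/\log D)$. ∎

### B.2 Proof of Proposition 2

Let $n=\lfloor\sqrt D\rfloor$. In task $j$, the state is $(x_j,y_j)\in[n]^2$. Alice sees $x_j$, Bob sees $y_j$, and $f_j=\mathbf 1\{x_j=y_j\}$. Bob's prior is uniform. Alice spreads mass $0.99$ uniformly on the diagonal and mass $0.01$ uniformly off it. Their joint information identifies the state, so pooling suffices.

Let $\Gamma$ be the transcript. Under Bob's prior, the vectors $x$ and $y$ are independent and uniform. His posterior on $x$ is therefore proportional to $u_T(x)$, and depends only on $\Gamma$. Let $\hat x_j(\Gamma)$ be a most likely value of $x_j$ under this posterior. His opinion on task $j$ is the posterior probability that $x_j=y_j$. Whenever it exceeds $1/2$, we have $\hat x_j(\Gamma)=y_j$.

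Now work under Alice's prior, where the $x_j$ are also independent and uniform. Her opinion on task $j$ has mean $0.99$, so it exceeds $3/4$ except with probability at most $0.04$. With probability at least $1-0.25-0.04-0.01=0.7$, the agents agree within $1/4$, her opinion exceeds $3/4$, and $x_j=y_j$. On this event $\hat x_j(\Gamma)=x_j$.

Fano's inequality gives $H(x_j\mid\Gamma)\le1+0.3\log_2n$. A protocol using at most $B$ bits has at most $2^B$ transcripts, so
$$B\ge H(\Gamma)\ge H(x)-\sum_jH(x_j\mid\Gamma)\ge M(0.7\log_2n-1).\qquad∎$$
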